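\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Adaptive Control of Non-Explosive Linear Gaussian Systems with Input Constraints: Optimality up to a Polylogarithmic Noise Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much mean square performance is lost when an input-constrained linear system is controlled without a model. The systems considered are fully observed and stabilizable, have spectral radius at most one, and are driven by nondegenerate i.i.d.\ Gaussian disturbances. Let $J(\kappa)$ be the least long-run mean square state attainable with the model known, under the same input constraint, when the disturbance is multiplied by $\kappa$. We construct one policy, depending only on the dimensions and the constraint level, whose mean square state is at most $J(C\log^c(2+J(1)))$ at every time, including the learning transient. The exponent $c$ depends only on the dimensions. The constant $C$ depends also on a bound for the norms of the system data, but not on how close the system is to losing stabilizability. A two-dimensional example shows that a noise factor of order $\sqrt{\log J(1)}$ is unavoidable. Our exponent is large, and we make no claim of computational efficiency.
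\end{abstract}

\section{Introduction}
An adaptive controller must regulate a system while it is still learning it. Actuator saturation makes this harder in two ways: a weak input reveals little about the system, and it takes a long time to repair the effect of a wrong decision. A stability theorem shows that the resulting excursions are finite. A designer also needs to know how they compare with the excursions that would occur anyway, under the best controller that has the model.

For known Lyapunov stable systems, mean square boundedness under bounded controls and unbounded disturbances was established in \cite{ramponi,chatterjee}. Siriya, Zhu, Ne\v{s}i\'c and Pu \cite{siriya22} proved it for unknown scalar systems, without parameter bounds or knowledge of the control direction. They compare the adaptive loop with a reference loop that uses the true parameters, and pay for the whole time spent learning. High-probability bounds were later obtained for reachable systems with $\|A\|\le 1$, under further conditions on the input authority \cite{siriya23,lei}, and within a nonlinear framework \cite{siriya25}. These guarantees deteriorate as the input becomes less effective, and they are not compared with the optimum for the known system.

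Work on unconstrained systems suggests that such a comparison might be unfavorable. Regret bounds for linear quadratic regulation \cite{as11,ckm} carry system-dependent constants, and the start-up cost can be exponential in the dimension \cite{chenhazan}. The number of samples needed for stabilization is unbounded even on bounded sets of two-dimensional controllable systems \cite{tsiamis}. On the positive side, Carruth et al.\ \cite{carruth} attain a constant multiple of the optimal cost for a scalar system with unknown drift, known input gain and unconstrained input.

We are not aware of a published result that compares an adaptive policy with the constrained optimum uniformly over systems that may be nearly unstabilizable or have Jordan blocks on the unit circle. We give one for stabilizable systems with spectral radius at most one and nondegenerate Gaussian disturbances. There are two contributions.

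The first is a policy that does at least as well, at every time, as the best model-based controller does in the long run against a disturbance enlarged by a polylogarithmic factor (Theorem~\ref{thm:main}). The competitor may be nonlinear and history dependent. The constants are uniform on bounded sets of system data and contain no controllability or stabilizability margin. Learning may therefore take arbitrarily long, but the state meanwhile stays within the range that a slightly larger disturbance would force on any controller.

The second is a lower bound (Theorem~\ref{thm:lower}). Already for two states and one input, the enlargement must grow at least as the square root of a logarithm. In particular, no policy stays within a constant factor of the known-model optimum.

Several ideas are borrowed. Comparison with a handicapped competitor is known in online algorithms as resource augmentation \cite{kp}. Optimistic model selection and determinant potentials come from \cite{as11}, and the covariance description of linear gains is used as in \cite{ckm}. Lemma~\ref{lem:extra} is an elementary relative of the Tur\'an--Nazarov inequality \cite{nazarov}, and we use it as a quantitative form of null controllability with vanishing energy \cite{pz}. Filtering marginally stable data by a characteristic polynomial appears in \cite{sbr}. Dividing a disturbance among several linear controllers, as in Section~\ref{sec:example}, appears in \cite{yuho}.

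\paragraph*{Notation} We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for both the operator norm of a matrix and the $\ell^2$ norm of a sequence. For a sequence $g$, $\hat g(\omega):=\sum_t g_t\omega^t$. Intervals consist of integers, and $|I|$ is the length of $I$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the numbers $n,m,L$ introduced below. For symmetric matrices it refers to the semidefinite order $\preceq$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Problem Setup}
Consider the system
\begin{equation}\label{eq:sys}
X_{t+1}=AX_t+BU_t+W_t,\qquad t\ge0,\qquad X_0=x_0,
\end{equation}
with measured state $X_t\in\R^n$ and input $U_t\in\R^m$. Put $d:=n+m$, $\theta_*:=[A\ B]$ and $Z_t:=(X_t,U_t)$. The constraint level is normalized to one by rescaling $B$. We assume the following.
\begin{description}
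\item[A1.] The $W_t$ are i.i.d.\ Gaussian with mean zero and covariance $\Sigma\succ0$.
\item[A2.] The pair $(A,B)$ is stabilizable and $\rho(A)\le1$.
\end{description}
Let $L$ be any number with $L\ge\max\{1,\|\theta_*\|,\|\Sigma\|,\|\Sigma^{-1}\|,|x_0|\}$. It enters only the analysis.

\begin{remark}
A2 is the necessary and sufficient condition for global stabilization of the undisturbed system by bounded feedback \cite{yss}. It allows chains of integrators and repeated resonances. A fixed $L$ allows systems arbitrarily close to unstabilizable ones.
\end{remark}

A policy chooses $U_t$ from $X_0,\dots,X_t$, the past inputs, and randomization independent of the disturbances. For $\kappa>0$, replace $W_t$ by $\kappa W_t$ and $x_0$ by $0$ in \eqref{eq:sys}, and define
\begin{equation*}
J(\kappa):=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E|X_t|^2 .
\end{equation*}
The infimum is over all policies with $|U_t|\le1$, and these may depend on $A$, $B$, $\Sigma$ and $\kappa$. By scaling, $J(\kappa)/\kappa^2$ is the optimal cost for the original disturbance under the constraint $|U_t|\le1/\kappa$. We have
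\begin{equation}\label{eq:scale}
J(\lambda\kappa)\ge\lambda^2J(\kappa)\quad(\lambda\ge1),\qquad J(\kappa)\ge\kappa^2\tr\Sigma\ge\kappa^2/L .
\end{equation}
We seek a policy that does not depend on $A$, $B$, $\Sigma$ or $L$, and meets two goals on \eqref{eq:sys}.
\begin{description}
\item[G1.] $|U_t|\le1$ for all $t$.
\item[G2.] $\sup_t\E|X_t|^2\le J(\kappa)<\infty$, with $\kappa$ as small as possible.
\end{description}

\section{Method and Main Results}
The policy is a sequence of \emph{runs} of Algorithm~\ref{alg}. Each run resets the clock to zero and uses only its own data. We first define the objects that it handles.

\emph{Designs.} A \emph{design} consists of a model $\theta=[A_\theta\ B_\theta]$ and a gain $K$ such that $F:=A_\theta+B_\theta K$ has $\rho(F)\le1$. Write
\[
\Phi_s:=\begin{bmatrix}I\\K\end{bmatrix}F^s,\qquad \Pi_a:=\sum_{s<a}F^s(F^s)^\top,\qquad Y_a:=\sum_{s<a}\Phi_s\Phi_s^\top .
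\]
The design is \emph{$\kappa$-admissible} if $\rho(F)<1$ and $\kappa^2\tr(K\Pi_\infty K^\top)\le1$. Its \emph{level} is then $\kappa(\tr\Pi_\infty)^{1/2}$.

\emph{Plans.} A signal is a sequence $z_t=(x_t,u_t)\in\R^d$. Its \emph{defect} under $\theta$ is the sequence $(\partial_\theta z)_t:=x_{t+1}-\theta z_t$. A \emph{plan of length $a$ from $x$} is a signal with initial state $x$ and with $z_t=0$ for $t\ge a$. A \emph{loop} of $\theta$ is a plan from $0$ with zero defect under $\theta$. For $R>0$, put $|z_t|_R^2:=|x_t|^2/R^2+|u_t|^2$ and $\|z\|_R^2:=\sum_t|z_t|_R^2$.

\emph{Data.} The least squares estimate and its confidence set are given by
\[
S_t:=I+\sum_{s<t}Z_sZ_s^\top,\qquad \hat\theta_t:=\sum_{s<t}X_{s+1}Z_s^\top S_t^{-1},\qquad \Theta_t:=\{\theta:\|(\theta-\hat\theta_t)S_t^{1/2}\|\le\log t\}.
\]

\emph{Epochs.} A run is divided into epochs. An epoch has a starting time $\tau$, a counter $j$, a design $(\theta,K)$, a level $R$, and the parameters
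\begin{gather*}
\ell:=\lceil4\log\tau\rceil,\quad P:=\ell^{100d^2},\quad Q:=P^{16d},\quad M:=Q^{5d^2},\quad \kappa:=M^5,\\
b:=\lfloor\tau\ell^{-6(j+1)}\rfloor,\quad p:=\lfloor b\ell^{-4}\rfloor,\quad \beta:=M^2P^j,\quad S:=S_\tau,\quad G:=bY_b .
\end{gather*}
Primes mark the corresponding objects of the next epoch. Fix an integer $\tau_{\min}=\tau_{\min}(d)\ge2$ such that $\kappa^2\le\tau$ whenever $\tau\ge\tau_{\min}$. The \emph{novelty} of a signal relative to $S$ is
\[
\N_S(z):=\ell\Big(\sum_tz_t^\top S^{-1}z_t\Big)^{1/2},
\]
and $\N_S(z;I)$ restricts the sum to $I$. Novelty bounds the effect of model error: for $t\le\tau^2$,
\begin{equation}\label{eq:nov}
\|\partial_{\theta_1}z-\partial_{\theta_2}z\|\le\N_{S_t}(z)\qquad(\theta_1,\theta_2\in\Theta_t).
\end{equation}
During an epoch the controller tracks a reference signal $D_t=(D_t^x,D_t^u)$ through
\begin{equation}\label{eq:law}
U_t:=D^u_t+K(X_t-D^x_t),\qquad \zeta_t:=Z_t-D_t .
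\end{equation}

\begin{algorithm}[ht]
\caption{One run}\label{alg}
\begin{enumerate}[start=0,leftmargin=*]
\item \textbf{Start-up.} Apply zero input until $\tau=\tau_0:=\max\{\tau_{\min},\lceil|X_0|^2\rceil\}$. Choose $\theta\in\Theta_\tau$ with $\rho(A_\theta)\le1$, and set $K=0$, $R=\tau^{2n+2}$, $j=0$. Go to Step 4, with primed objects equal to unprimed ones.
\item \textbf{Return.} Apply \eqref{eq:law} for $b$ steps (block $0$), with $D$ equal to the plan chosen in Step 4.
\item \textbf{Regulation.} Apply \eqref{eq:law} with $D=0$ on blocks $1,2,\dots$ of length $b$. Stop after the first block $i$ on which $\N_S(Z)\ge M$, or after block $i=Q$. If $i<Q$, call the epoch \emph{short} and set $j'=j+1$. Otherwise set $j'=0$.
\item \textbf{Probing.} At the current time $t$, choose a $\kappa$-admissible design $(\theta',K')$ with $\theta'\in\Theta_t$ whose level $R'$ is at most twice the infimum over such designs. Look for a loop $z$ of $\theta'$, of length $p$, with
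\[
\max_s|z_s|_{\max(R,R')}\le\tfrac12,\qquad\N_{S_t}(z)=1 .
\]
If there is one, apply \eqref{eq:law} for $p$ steps with $D=\pm z$, using a fair random sign (a \emph{probe}), and repeat Step 3. Otherwise set $\tau'=t$.
\item \textbf{Hand-over.} Check that $j'\le7d$ and that
\begin{equation}\label{eq:safe}
\tr(S'^{-1}G')\le\ell'^{-4}.
\end{equation}
Choose a plan $z$ of length $b'$ from $X_{\tau'}$ with
\begin{equation}\label{eq:plan}
\max_s|z_s|_R\le\tfrac12,\qquad\|\partial_\theta z\|+\N_S(z)\le\beta' .
\end{equation}
Drop the primes and go to Step 1.
\end{enumerate}
The run \textbf{aborts} if a required choice is impossible, a check fails, an epoch completes $\ell^4$ probes, or $|\zeta_t|_R>1/2$. The last test is made before $U_t$ is applied.
\end{algorithm}

The first run begins at time zero. At each later time, after $X_t$ is measured, the current run is discarded with probability $(2+|X_t|)^{-q}$, where $q:=12n+26$. It is also discarded if it aborts. In either case a new run begins immediately from $X_t$. Once the integer parameters are fixed, every choice is made from a set that depends semialgebraically on the data, so the choices can be made measurably.

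Goal G1 holds by construction, since $|U_t|\le|D_t^u|+|\zeta_t|_R\le1$ whenever \eqref{eq:law} is applied. Our main result concerns G2.

\begin{theorem}\label{thm:main}
Let $c:=4\cdot10^4(n+m)^5$. For every $L$ there is a constant $C=C(n,m,L)$ such that, for every system satisfying A1--A2 with data bounded by $L$, we have $J(\kappa)<\infty$ for all $\kappa$, and the policy above satisfies
\[
\sup_{t\ge0}\E|X_t|^2\le J\big(C\log^c(2+J(1))\big).
\]
\end{theorem}

The logarithm cannot be removed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $k$, there are two systems satisfying A1--A2, with $n=2$, $m=1$, $\Sigma=I$, $x_0=0$, $L=2$ and $J(1)\le k^2$, such that every policy satisfying G1 has
\[
\sup_{t\ge0}\E|X_t|^2>J\big(c_0\sqrt{\log k}\big)
\]
on at least one of them.
\end{theorem}

Thus, for $n=2$ and $m=1$, Theorem~\ref{thm:main} fails for every exponent below $1/2$, whatever the policy.

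\section{Proof of Main Result}
We outline the argument, state the supporting lemmas, and deduce Theorem~\ref{thm:main}. The lemmas are proved in the Appendix.

\subsection{Proof Idea for Theorem \ref{thm:main}}
Any controller that copes with the disturbance $\kappa W$ yields a linear gain that uses a fraction of order $1/\kappa$ of the input range against $W$. Step 3 is optimistic, so it selects a level that is at most twice the level of this gain. The state stays below the selected levels unless the run aborts. The main task is therefore to exclude aborts.

At a hand-over, the plan removes the current state on paper, and its defect reaches the new gain as an additional disturbance. Each hand-over can enlarge this defect by the factor $P$, and these factors must not accumulate. An epoch that lasts $Q$ blocks dilutes the inherited defect by $\sqrt Q$, which pays for $8d$ hand-overs. We show that at most $7d$ consecutive epochs are short. Probes are much stronger than the response to the disturbance. Once they stop, the responses of the old and new designs differ only in directions that have been measured very accurately. A short epoch must then be caused by one of the remaining directions, and it reduces the uncertainty there by a factor $M$.

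This gives a bound at age $t$ of a run with $\kappa$ polylogarithmic in $t$. Random restarts keep the age polynomial in $1+J(1)$, and they seldom occur when the state is large.

\subsection{Supporting Results}
Let $V(\kappa)$ be the infimum of the squared levels of $\kappa$-admissible designs with model $\theta_*$. It is nondecreasing in $\kappa$. Let $J_0$ be the infimum of $\tr Y_\infty$ over stabilizing gains for $\theta_*$. By A2, $1\le J_0<\infty$.

\begin{lemma}\label{lem:bench}
We have $V(\kappa)\le J(\sqrt L\kappa)$ and $J_0\le L(1+J(1))$. Moreover, $V(\kappa)\lesssim(\kappa J_0)^{6n+3}$ for $\kappa\ge1$.
\end{lemma}

The remaining lemmas concern one run from an \emph{arbitrary} initial state, on its own clock and without random restarts. After an abort we continue with zero input. For a given design, define the \emph{size} of a state at horizon $a$ by $|x|_a:=(x^\top\Pi_a^{-1}x)^{1/2}$. This is the least $\|g\|$ that steers $x_{t+1}=Fx_t+g_t$ from $0$ to $x$ in $a$ steps.

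\begin{definition}
Let $\Ev(t_0)$ be the event on which the following hold.
\begin{description}
\item[E1.] For $t\ge\max(t_0,\tau_0)$, we have $\theta_*\in\Theta_t$ and $\tr S_t\le t^{2n+6}$.
\item[E2.] For $t\ge t_0$ and every interval $I\subseteq[0,t)$, we have $\sup_{|\omega|=1}|\sum_{s\in I}W_s\omega^s|\le|I|^{1/2}\log t$. If also $1\le H\le|I|/\log^5t$, then for all $f_0,\dots,f_{H-1}\in\R^n$,
\[
\sum_{s:\,[s-H,s]\subseteq I}\Big(\sum_{k<H}f_k^\top W_{s-1-k}\Big)^2\ge\frac{|I|\,\|f\|^2}{16L}.
\]
\item[E3.] For the design of each epoch with $\tau\ge t_0$, and for $\tau\le s<t\le\tau^2$, we have $|\sum_{r=s}^{t-1}F^{t-1-r}W_r|_{t-s}\le\ell$. If $\tau_0\ge t_0$, the same holds for the design $(\theta_*,0)$ with $s=0$ and $t=\tau=\tau_0$.
\item[E4.] No epoch with $\tau\ge t_0$ completes $\ell^4$ probes.
\end{description}
An epoch is \emph{regular} if it and its predecessor, when there is one, begin at or after $t_0$.
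\end{definition}

\begin{lemma}\label{lem:good}
For every $k$ there is $C_k=C_k(n,m,L)$ such that $\Prob(\Ev(t_0)^c)\le C_kt_0^{-k}$ for all $t_0\ge2$ and all initial states.
\end{lemma}

\begin{lemma}\label{lem:epoch}
If $t_0$ exceeds a constant depending on $n,m,L$, the following hold on $\Ev(t_0)$.
\begin{enumerate}
\item If $\tau_0\ge t_0$, then the start-up and the first hand-over succeed.
\item Every regular epoch reaches Step 4, satisfies \eqref{eq:safe}, and has a plan satisfying \eqref{eq:plan}.
\item If a regular epoch is short and $M^6\le\Lambda\le M^7$, then $\det(I+\Lambda S'^{-1}G')\le M^{-1}\det(I+\Lambda S^{-1}G)$.
\item The run does not abort at any time $t\ge t_0^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $\psi(x):=(2+|x|)^q$. Let $T$ be the age at which a run is discarded, and let $\E_x$ and $\Prob_x$ refer to a run from $x$. Lemma~\ref{lem:extra} in the Appendix gives $\|A^s\|\lesssim(1+s)^n$. Hence, for every fixed $k$,
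\begin{equation}\label{eq:crude}
(\E_x|X_a|^k)^{1/k}\lesssim a^n(|x|+a)\qquad(a\ge1).
\end{equation}

We first show that, for every time $s$ of the original clock,
\begin{equation}\label{eq:restart}
\E\big[\psi(X_s)\one_{\{\text{a run begins at }s\}}\big]\lesssim1 .
\end{equation}
This is clear for $s=0$. A random restart contributes at most one. An abort at age $a$ requires $a\ge\tau_0\ge|x|^2$, and it has probability $O(a^{-k})$ for every $k$ by Lemmas \ref{lem:good} and \ref{lem:epoch}. By \eqref{eq:crude} and Cauchy--Schwarz, $\E_x[\psi(X_a)\one_{\{\text{abort at }a\}}]\lesssim a^{-2}$ uniformly in $x$. Summing over $a$ proves \eqref{eq:restart}.

Let $\kappa_a$ be the value of $\kappa$ at $\tau=\max(a,\tau_{\min})$, and put $V_a:=4V(\kappa_a)$. We next show that
\begin{equation}\label{eq:onerun}
\E_x\big[|X_a|^2\one_{\{T\ge a\}}\big]\lesssim\psi(x)a^{-2}+V_a\min\Big\{\Prob_x(T\ge a),\ \exp\big(-\lfloor a/2\rfloor(2+\sqrt{V_a})^{-q}\big)\Big\}.
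\end{equation}
If $a\le\tau_0^3$, or if $a$ is below a constant, then $a\lesssim(2+|x|)^6$, and the first term suffices by \eqref{eq:crude}. Otherwise the complement of $\Ev(a^{1/3})$ contributes $O(a^{-2})$, so we work on that event.

An epoch beginning at $\tau$ ends before $Q\tau\le\tau^{3/2}$. Thus an age $s\in[a/2,a]$ lies after the first two epochs, and both its epoch and the preceding one begin after $a^{1/3}$. By E1, all levels in force at age $s$ were selected while $\theta_*$ belonged to the confidence set. They are therefore at most $\sqrt{V_a}$. There is no abort at age $s$, so $|X_s|\le|D_s^x|+|X_s-D_s^x|\le\sqrt{V_a}$. At each of these ages the restart probability is at least $(2+\sqrt{V_a})^{-q}$. This proves \eqref{eq:onerun}.

By Lemma~\ref{lem:bench}, there is an integer $a_1\lesssim J_0^{2q(6n+3)}$ such that $V_a\le a^{1/q}$ for $a\ge a_1$. For these $a$, the last term of \eqref{eq:onerun} is $O(a^{-2})$. For smaller $a$, it is at most $V_{a_1}\Prob_x(T\ge a)$. Split $\E|X_t|^2$ according to the last time before $t$ at which a run began. The corresponding probabilities sum to one, so \eqref{eq:restart} and \eqref{eq:onerun} give
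\[
\sup_t\E|X_t|^2\lesssim1+V_{a_1}<\infty .
\]
Applying this with covariance $\kappa^2\Sigma$, zero initial state and a correspondingly larger $L$ shows that every $J(\kappa)$ is finite. Finally, Lemma~\ref{lem:bench} gives $V_{a_1}\le4J(\sqrt L\kappa_{a_1})$ and $\kappa_{a_1}\lesssim\log^c(2+J(1))$. The remaining constants are absorbed by \eqref{eq:scale}.
\end{proof}

\section{A Limiting Example}\label{sec:example}
We prove Theorem~\ref{thm:lower} with two systems whose first coordinate has a slow zero, unstable in one and stable in the other. The unstable zero requires a costly maneuver, which must begin before the two systems can be distinguished reliably. All constants in this section are absolute, and $k$ is large.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\epsilon:=k^{-1/4}$, $\delta:=k^{-3/4}$, and
\[
A_+=\begin{bmatrix}1&\delta\\0&1\end{bmatrix},\qquad A_-=\begin{bmatrix}1&\delta\\0&1-2/k\end{bmatrix},\qquad B=\begin{bmatrix}1\\-\epsilon\end{bmatrix}.
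\]
With $\eta_t:=X_{t,2}+\epsilon X_{t,1}$ and $\xi_t:=W_{t,2}+\epsilon W_{t,1}$, every policy satisfies
\begin{equation}\label{eq:eta}
\eta_{t+1}=\eta_t\pm X_{t,2}/k+\xi_t .
\end{equation}

\emph{Linear gains.} Let $g_+:=2/\epsilon$, $g_-:=0$ and $y_t:=X_{t,1}-g_\pm\eta_t$. Take $U_t=-\delta(X_{t,2}+y_t)$, ignoring the constraint for now. Then $X_{t,2}=\mp\eta_t-\epsilon y_t$, and
\[
\eta_{t+1}=(1-1/k)\eta_t\mp\epsilon y_t/k+\xi_t,\qquad y_{t+1}=(1-\delta)y_t+W_{t,1}-g_\pm(X_{t,2}/k+\xi_t).
\]
Write $\langle\cdot\rangle$ for the largest $L^2$ norm up to an arbitrary fixed time. These equations give $\langle\eta\rangle+\langle X_{\cdot,2}\rangle\lesssim\sqrt k+\epsilon\langle y\rangle$. They also give $\langle y\rangle\lesssim k^{5/8}+\langle X_{\cdot,2}\rangle$ for $A_+$, and $\langle y\rangle\lesssim k^{3/8}$ for $A_-$. The gains are therefore stabilizing, and
\[
\tr\Pi_\infty\lesssim k^{3/2}\ \text{ for }A_+,\qquad\tr\Pi_\infty\lesssim k\ \text{ for }A_-,\qquad\tr(K\Pi_\infty K^\top)\lesssim k^{-1/4}\ \text{ for both}.
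\]

\emph{Enforcing the constraint.} Fix either system and $1\le\kappa\le\log k$. Call its gain $K_0$. For $h\ge1$, Lemma~\ref{lem:bench} provides a $4^hk$-admissible gain $K_h$ whose matrix $\Pi^{(h)}:=\Pi_\infty$ has trace polynomial in $4^hk$. Let $|\cdot|_{(h)}$ be the associated size at infinite horizon, and put $r_h:=2^hk^{1/16}$. A controller that knows the model can recover $W_t$ from $X_{t+1}$. Starting from zero, it maintains
\[
x^{(h)}_{t+1}=(A+BK_h)x^{(h)}_t+W_t\one_{\{h=h_t\}},\qquad h_t:=\min\{h:|x_t^{(h)}|_{(h)}+|W_t|\le r_h\},
\]
and applies $U_t=\kappa\sum_hK_hx_t^{(h)}$. Under the disturbance $\kappa W$, this gives $X_t=\kappa\sum_hx_t^{(h)}$.

Each closed loop is nonexpansive in its own size, and $|\cdot|_{(h)}\le|\cdot|$. Hence $|x_t^{(h)}|_{(h)}\le r_h$ and $|U_t|\lesssim\kappa k^{-1/16}$, so G1 holds. The index $h_t$ is even in $W_t$. Thus the increments are conditionally symmetric, and $\E\exp(v^\top x_t^{(h)})\le\exp(v^\top\Pi^{(h)}v/2)$ for all $v$. It follows that $\E[|W_t|^2\one_{\{h_t>h\}}]\lesssim\exp(-c'r_h^2)$ for some $c'>0$. By orthogonality of martingale increments,
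\[
\kappa^{-2}\E|X_t|^2\le\tr\Pi^{(0)}+O\Big(\sum_{h\ge1}e^{-c'r_{h-1}^2}\tr\Pi^{(h)}\Big).
\]
The sum is $O(1)$, and therefore
\begin{equation}\label{eq:Jpm}
J_+(\kappa)\lesssim\kappa^2k^{3/2},\qquad J_-(\kappa)\lesssim\kappa^2k\qquad(1\le\kappa\le\log k).
\end{equation}

\emph{Change of measure.} Suppose one policy has $\sup_t\E_\pm|X_t|^2\le J_\pm(\kappa)$ on both systems, where $1\le\kappa\le\log k$. Put $\mu:=1+1/k$. For $A_+$, equation \eqref{eq:eta} reads $\eta_{t+1}=\mu\eta_t-\epsilon X_{t,1}/k+\xi_t$. Since $\eta$ is bounded in $L^2$,
\[
\eta_t=-\sum_{s\ge t}\mu^{t-s-1}(\xi_s-\epsilon X_{s,1}/k),
\]
and \eqref{eq:Jpm} gives $\E_+\eta_t^2\lesssim\kappa^2k$. Solving forwards instead gives
\begin{equation}\label{eq:forward}
\mu^{-t}\eta_t=\sum_{s<t}\mu^{-s-1}\xi_s-\frac\epsilon k\sum_{s<t}\mu^{-s-1}X_{s,1}.
\end{equation}
Let $\sigma$ be the first $t$ with $\epsilon^2\sum_{s\le t}X_{s,1}^2>10^{-4}k^2$. For $t\le\sigma$, Cauchy--Schwarz bounds the last term of \eqref{eq:forward} in absolute value by $\sqrt k/100$.

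Let $T$ be minimal with $\mu^T\ge C_1\kappa$. For a large constant $C_1$, the left side of \eqref{eq:forward} at $t=T$ exceeds $\sqrt k/100$ in absolute value with probability at most $1/4$. The first sum is Gaussian with variance at least $k/4$, so its absolute value is at most $\sqrt k/50$ with probability less than $1/4$. Hence $\Prob_+(\sigma<T)\ge1/2$. On the other hand, $T\lesssim k\log(2\kappa)$, so Markov's inequality and \eqref{eq:Jpm} give $\Prob_-(\sigma<T)\le k^{-1/4}$.

The relative entropy of $\Prob_+$ with respect to $\Prob_-$, for the history up to $\min(\sigma,T)$, is therefore at least $\frac18\log k-\log2$. By the Gaussian chain rule, it equals
\[
\frac2{k^2}\,\E_+\sum_{t<\min(\sigma,T)}(\eta_t-\epsilon X_{t,1})^2\lesssim1+\frac1k\sum_{t<T}\mu^{2t}\lesssim\kappa^2,
\]
where we used \eqref{eq:forward} and the definition of $\sigma$. Thus $\kappa^2\gtrsim\log k$, which proves the theorem for small enough $c_0$.
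\end{proof}

\section{Conclusion}
Under A1--A2, and uniformly on bounded sets of system data, lack of a model costs at most a polylogarithmic enlargement of the disturbance. In general it costs at least the square root of a logarithm. We have not tried to optimize the exponent, and its true value remains open. So does the existence of an efficient policy with the same guarantee. We also do not know whether $J(C\log^c(2+J(1)))$ can always be replaced by a polylogarithmic multiple of $J(1)$.

\begin{thebibliography}{99}\small
\bibitem{ramponi} F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, ``Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input,'' \emph{IEEE Trans. Autom. Control}, 2010. arXiv:0907.1436.
\bibitem{chatterjee} D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, ``On mean square boundedness of stochastic linear systems with bounded controls,'' \emph{Syst. Control Lett.}, 2012.
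\bibitem{siriya22} S. Siriya, J. Zhu, D. Ne\v{s}i\'c, and Y. Pu, ``Learning-based adaptive control for stochastic linear systems with input constraints,'' arXiv:2209.07040, 2022.
\bibitem{siriya23} S. Siriya, J. Zhu, D. Ne\v{s}i\'c, and Y. Pu, ``Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints,'' arXiv:2304.00569, 2023.
\bibitem{lei} C. Lei, S. Siriya, D. Ne\v{s}i\'c, and Y. Pu, ``Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise,'' arXiv:2607.13513, 2026.
\bibitem{siriya25} S. Siriya, J. Zhu, D. Ne\v{s}i\'c, and Y. Pu, ``A framework for adaptive stabilisation of nonlinear stochastic systems,'' arXiv:2511.17436, 2025.
\bibitem{as11} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{COLT}, 2011.
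\bibitem{ckm} A. Cohen, T. Koren, and Y. Mansour, ``Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret,'' in \emph{ICML}, 2019.
\bibitem{chenhazan} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{COLT}, 2021.
\bibitem{tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, ``Learning to control linear systems can be hard,'' in \emph{COLT}, 2022. arXiv:2205.14035.
\bibitem{carruth} J. Carruth, M. F. Eggl, C. Fefferman, C. Rowley, and M. Weber, ``Controlling unknown linear dynamics with bounded multiplicative regret,'' arXiv:2109.06350, 2021.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, 2000.
\bibitem{nazarov} F. L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{Algebra i Analiz}, 1993.
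\bibitem{pz} E. Priola and J. Zabczyk, ``Null controllability with vanishing energy,'' \emph{SIAM J. Control Optim.}, 2003.
\bibitem{sbr} M. Simchowitz, R. Boczar, and B. Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' in \emph{COLT}, 2019.
\bibitem{yuho} J. Yu and D. Ho, ``Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach,'' in \emph{American Control Conference}, 2020.
\bibitem{yss} Y. Yang, E. D. Sontag, and H. J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Syst. Control Lett.}, vol. 30, pp. 273--281, 1997.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
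\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Three Deterministic Lemmas}
The constants in this subsection depend only on $n$. In particular, they do not depend on norms of models or gains.

\begin{lemma}\label{lem:extra}
Let $F\in\R^{n\times n}$ have $\rho(F)\le1$, and let $N\ge a\ge4n$ be integers. Then $F^N=\sum_{k<a}c_kF^k$ with real coefficients $|c_k|\lesssim(N/a)^n/a$. Consequently, for any matrix $H$ and vector $x$,
\[
\sum_{s<N}|HF^sx|^2\lesssim(N/a)^{2n+1}\sum_{s<a}|HF^sx|^2,\qquad\Pi_N\lesssim(N/a)^{2n+1}\Pi_a .
\]
\end{lemma}
\begin{proof}
For an integer $s\in[a/(4n),a/(2n)]$, write $N=hs+r$ with $0\le r<s$. Then $2n\le h\le4nN/a$. Reduce $\omega^h$ modulo the characteristic polynomial of $F^s$, using Newton interpolation at its roots. On the closed unit disk, a divided difference of $\omega^h$ of order $i$ has modulus at most $\binom hi$. Hence $F^N=\sum_{i<n}\gamma_iF^{r+is}$ with real $|\gamma_i|\lesssim(N/a)^{n-1}$.

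Each exponent $r+is=N-(h-i)s$ is less than $a$. Since $1\le h-i\le4nN/a$, a given exponent arises from at most $4nN/a$ values of $s$. Averaging over the $\asymp a$ values of $s$ gives the coefficients. The consequences follow by applying Cauchy--Schwarz to each power between $a$ and $N$.
\end{proof}

\begin{lemma}\label{lem:return}
Fix a design, $S\succ0$, $y\in\R^n$, and integers $N\ge0$, $b'\ge8n$ and $1\le a\le b'/2$. Suppose that $\tr(S^{-1}aY_a)\le\ell^{-2}$, and put $\lambda:=1+N/b'$. There is a plan $z$ of length $b'$ from $F^Ny$ such that $z_t=\Phi_0x_t$, $|x_t|_{a+N+b'}\lesssim\lambda^n|y|_a$, and
\[
\|\partial_\theta z\|+\N_S(z)\lesssim\lambda^n\Big((a/b')^{1/2}|y|_a+\N_S\big((\Phi_ty)_{t<N+b'}\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $g$, supported on $[0,a)$, steer $0$ to $y$ with $\|g\|=|y|_a$. Put $\eta_t:=\sum_{s<t}\Phi_{t-1-s}g_s$. Then $\eta_t=0$ for $t\le0$, $\eta_{a+k}=\Phi_ky$ for $k\ge0$, and $\N_S(\eta;[0,a))\le|y|_a$. By Lemma~\ref{lem:extra}, $F^{N+b'}=\sum_{k<b'-a}c_kF^k$ with $|c_k|\lesssim\lambda^n/b'$. Define
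\[
z_t:=\Phi_{N+t}y-\sum_kc_k\eta_{t-b'+a+k}\qquad(t\ge0).
\]
This signal starts from $F^Ny$ and vanishes for $t\ge b'$. Its defect is a convolution of $g$ with the reversed coefficients, so its norm is at most $\|c\|\sqrt a\,\|g\|\lesssim\lambda^n(a/b')^{1/2}|y|_a$. This also proves the size bound.

The same convolution inequality bounds the novelty contributed by $\eta$ on $[0,a)$. For the rest of $\eta$, use the triangle inequality and $\sum_k|c_k|\lesssim\lambda^n$.
\end{proof}

The next lemma turns information about short loops of bounded amplitude into information about all undisturbed motions.

\begin{lemma}\label{lem:loop}
Let $\theta$ be stabilizable, $S\succ0$, $R>0$ and $p\ge2n+4$. Suppose that every loop $y$ of $\theta$ of length $p$ satisfies $\N_S(y)\le2\max_t|y_t|_R$. Then every square-summable signal $z$ with zero initial state and $\partial_\theta z=0$ satisfies
\[
\N_S(z;[0,a))\lesssim(a/p)^np^{-1/2}\|z\|_R\qquad(a\ge p).
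\]
\end{lemma}
\begin{proof}
Let $K^\circ$ be the optimal linear quadratic gain of $\theta$ for the stage cost $|z_t|_R^2$. Let $P^\circ$ be its Riccati matrix and $F^\circ$ its stable closed loop. Put $v_t:=(I+B_\theta^\top P^\circ B_\theta)^{1/2}(u_t-K^\circ x_t)$. Completion of squares gives $\|z\|_R=\|v\|$, and every square-summable $v$ arises in this way. Thus $\hat z=\mathcal H\hat v$, where $\mathcal H(\omega)$ is an isometry from $|\cdot|$ to $|\cdot|_R$ for $|\omega|=1$. With $\chi(\omega):=\det(I-\omega F^\circ)$, the product $\chi\mathcal H$ is a polynomial of degree at most $n$.

Fix $\omega_0$ with $|\omega_0|=1-1/a$, and a unit vector $v_0\in\mathbb C^m$. Put $k:=\lfloor p/(2n+4)\rfloor$ and
\[
\hat y(\omega):=\mathcal H(\omega)v_0\,\frac{\chi(\omega)}{\chi(\omega_0)}\Big(\frac1k\sum_{s<k}(\omega/\omega_0)^s\Big)^{n+2}.
\]
This polynomial has degree less than $p$, so the real and imaginary parts of $y$ are loops of length $p$.

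Let $|\omega|=1$. Every eigenvalue $\mu$ of $F^\circ$ has $|1-\omega_0\mu|\ge1/a$, so $|\chi(\omega)/\chi(\omega_0)|\le(1+a|\omega-\omega_0|)^n$. The last factor in $\hat y$ is $O((1+k|\omega-\omega_0|)^{-n-2})$. Therefore $|\hat y(\omega)|_R\lesssim(a/k)^n(1+k|\omega-\omega_0|)^{-2}$, and integration over the circle gives $\max_t|y_t|_R\lesssim(a/p)^n/p$. By Cauchy--Schwarz and the hypothesis,
\[
\ell\,|S^{-1/2}\mathcal H(\omega_0)v_0|=\ell\,|S^{-1/2}\hat y(\omega_0)|\le\sqrt p\,\big(\N_S(\operatorname{Re}y)+\N_S(\operatorname{Im}y)\big)\lesssim(a/p)^np^{-1/2}.
\]
Now apply Parseval's identity to $\hat z=\mathcal H\hat v$ on the circle of radius $1-1/a$, and use $(1-1/a)^{2a}\ge1/16$.
\end{proof}

\subsection{Analysis for Lemma \ref{lem:bench}}
\begin{proof}[Proof of Lemma \ref{lem:bench}]
Suppose that a $d\times d$ matrix $Y\succeq0$, partitioned according to $(x,u)$, satisfies
\begin{equation}\label{eq:cov}
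\theta_*Y\theta_*^\top+I\preceq Y_{xx}.
\end{equation}
For $K:=Y_{ux}Y_{xx}^{-1}$, the Schur complement gives $\Phi_0Y_{xx}\Phi_0^\top\preceq Y$. Hence $FY_{xx}F^\top+I\preceq Y_{xx}$. Thus $K$ is stabilizing and $Y_\infty\preceq Y$.

Take a policy with finite cost $J'$ in the definition of $J(\kappa)$, and put $Y^{(T)}:=T^{-1}\sum_{t<T}\E Z_tZ_t^\top$. Then
\[
\theta_*Y^{(T)}\theta_*^\top+\kappa^2\Sigma=Y^{(T)}_{xx}+T^{-1}\E X_TX_T^\top .
\]
Since $J'<\infty$, there is a subsequence along which the last term tends to zero and $Y^{(T)}$ converges. The limit multiplied by $L/\kappa^2$ satisfies \eqref{eq:cov}. We obtain a gain with $\tr\Pi_\infty\le LJ'/\kappa^2$ and $\tr(K\Pi_\infty K^\top)\le L/\kappa^2$. This proves the first two claims.

For the last claim, take a gain with $\tr Y_\infty\le2J_0$. From $F\Pi_\infty F^\top\preceq(1-1/(2J_0))\Pi_\infty$ we get $\sum_s\|\Phi_s\|\lesssim J_0^{3/2}$. For $N\ge4n$, write $A^N=\sum_{k<N}c_kA^k$ with $|c_k|\lesssim1/N$. Define $\Omega_0:=I$ and $\Omega_{t+1}:=A\Omega_t-c_{N-1-t}I$, where $c_k:=0$ for $k<0$. Then $\|\Omega_t\|\lesssim N^n$, and $\Omega_t=0$ for $t\ge N$. The matrix signal
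\[
\tilde\Phi_t:=\begin{bmatrix}\Omega_t\\0\end{bmatrix}+\sum_{s<t}c_{N-1-s}\Phi_{t-1-s}
\]
starts from $I$ and has zero defect under $\theta_*$. Hence $Y:=\sum_t\tilde\Phi_t\tilde\Phi_t^\top$ satisfies \eqref{eq:cov}, with $\tr Y_{uu}\lesssim J_0^3/N$ and $\tr Y_{xx}\lesssim N^{2n+1}+J_0^3/N$. Taking $N$ to be a large constant multiple of $\kappa^2J_0^3$ gives a $\kappa$-admissible design with the required level.
\end{proof}

\subsection{Analysis for Lemma \ref{lem:good}}
We use two published inequalities.

\begin{proposition}\label{prop:cited}
\emph{(a) \cite[Theorem 2]{aps}.} Suppose $y_s=\vartheta^\top Z_s+w_s$, where $Z_s$ is predictable and $w_s$ is conditionally centered and sub-Gaussian with variance proxy $L$. Let $\hat\vartheta_t:=S_t^{-1}\sum_{s<t}Z_sy_s$. With probability at least $1-\delta$, for all $t$,
\[
|S_t^{1/2}(\hat\vartheta_t-\vartheta)|\le|\vartheta|+\sqrt{L(\log\det S_t+2\log(1/\delta))}.
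\]
\emph{(b) \cite[Theorem 1.1]{tropp}.} Let $T_i$ be independent $k\times k$ random matrices with $0\preceq T_i\preceq rI$ and $\sum_i\E T_i\succeq\mu I$. Then $\sum_iT_i\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8r)}$.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:good}]
We bound the failure probability at each large $t$ by $t^{O(1)}\exp(-c'\log^2t)$, where $c'=c'(n,m,L)>0$, and similarly at each large epoch starting time $\tau$. Summation then proves the lemma.

\emph{E2.} By Bernstein's inequality for polynomials, the supremum over the circle is at most twice the maximum over a grid of $O(t)$ points. Gaussian tails and a union bound give the first assertion.

For the second, take at least $|I|/(4H)$ disjoint subintervals of length $2H$. Each defines a quadratic form in $f$ with $H$ terms, and these forms are independent. Each has mean at least $H\|f\|^2/L$ and $L^2$ norm $O(H\|f\|^2)$. Replace a form by zero if the first assertion fails on its subinterval. By Cauchy--Schwarz, its mean remains at least $H\|f\|^2/(2L)$. By Parseval's identity, its operator norm is now at most $2H\log^2t$. Proposition~\ref{prop:cited}(b) gives a failure probability of at most $nH\exp(-c'\log^3t)$.

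\emph{E1.} By E2, $|W_s|\le\log t$ for $s<t$. Also $|X_0|^2\le t$ and $\|A^s\|\lesssim(1+s)^n$. This gives the trace bound. Apply Proposition~\ref{prop:cited}(a) to each row of $\theta_*$, with $\delta=\exp(-c'\log^2t)$ and $c'$ small.

\emph{E3.} Given the history at the start of the epoch, each sum is centered Gaussian with covariance at most $L\Pi_{t-s}$. Use Gaussian tails and a union bound. The start-up case is the same.

\emph{E4.} Condition on the history at a time $t$ at which a probe $z$ begins and $\theta_*\in\Theta_t$. By \eqref{eq:nov}, $g:=\partial_{\theta_*}z$ has $\|g\|\le1$. If the probe is carried to its end, the data during it are
\[
Z=\pm(z-\mathcal Tg)+\mathcal TW+f .
\]
Here $\mathcal T$ is the linear map from disturbances to $\zeta$ under the true system with gain $K$, and $f$ is determined by the history.

If $\N_{S_t}(z-\mathcal Tg)\ge1/2$, then for every $W$ at least one sign gives $\N_{S_t}(Z)\ge1/2$. Otherwise $\N_{S_t}(\mathcal Tg)\ge1/2$. Then some linear functional of norm one with respect to $\N_{S_t}$ has variance at least $1/(4L)$ on $\mathcal TW$. In both cases, $\N_{S_t}(Z)\ge1/(4\sqrt L)$ with conditional probability at least $1/2$. When this happens and the probe is completed,
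\[
\det S_{t+p}\ge\big(1+1/(16L\ell^2)\big)\det S_t .
\]
By Azuma's inequality, outside an event of probability $e^{-\ell^4/8}$, completing $\ell^4$ such probes increases $\log\det S_t$ by $\gtrsim\ell^2$. For large $\tau$ this contradicts the trace bound in E1.
\end{proof}

\subsection{Analysis for Lemma \ref{lem:epoch}}
We work on $\Ev(t_0)$, with $t_0$ so large that $\ell$ exceeds any constant needed below. We first show that the disturbance excites every design, including designs selected from the same data.

\begin{lemma}\label{lem:excite}
Let $\tau\ge t_0$, and let $I\subseteq[0,\tau^2)$ be an interval with $|I|\gtrsim\ell^6a$, where $a\ge1$. Suppose that, for some design, $z_s=\Phi_0x_s$ and $x_{s+1}=Fx_s+W_s+r_s$ on $I$, with $\|r\|\lesssim\ell$. Then $|I|\,Y_a\lesssim\sum_{s\in I}z_sz_s^\top$.
\end{lemma}
\begin{proof}
By the Cayley--Hamilton theorem, $\sum_{h=0}^n\alpha_hF^{(n-h)a}=0$ with $\alpha_0=1$ and $\sum_h|\alpha_h|\le2^n$. Put
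\begin{equation}\label{eq:Psi}
\Psi_k:=\sum_{0\le h\le k/a}\alpha_h\Phi_{k-ha}\qquad(0\le k<na).
\end{equation}
Then $\Psi_k=\Phi_k$ for $k<a$. Whenever $[s-na,s]\subseteq I$,
\[
\sum_{h=0}^n\alpha_hz_{s-ha}=\sum_{k<na}\Psi_k(W_{s-1-k}+r_{s-1-k}).
\]
Fix $v\in\R^d$, and apply E2 with $t=\tau^2$, $H=na$ and $f_k=\Psi_k^\top v$. This gives
\[
|I|^{1/2}\|f\|\lesssim\Big(\sum_{s\in I}(v^\top z_s)^2\Big)^{1/2}+\sqrt a\,\|f\|\,\|r\| .
\]
The last term is $O(\ell^{-2}|I|^{1/2}\|f\|)$ and can be absorbed. Finally, $\|f\|^2\ge v^\top Y_av$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
\emph{Step 1: start-up.} Let $\tau=\tau_0$. A model can be chosen, because $\theta_*\in\Theta_\tau$. On $[0,\tau)$ we have $\|(\theta_*-\theta)Z\|\le\N_S(Z)\le\ell\sqrt d$. Lemma~\ref{lem:excite} therefore gives $\tr(S^{-1}bY_b)\lesssim\ell^{-6}$, both for $(\theta,0)$ and for $(\theta_*,0)$. In particular, \eqref{eq:safe} holds.

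For the design $(\theta_*,0)$, Lemma~\ref{lem:extra} gives $|A^\tau X_0|_\tau\lesssim|X_0|/\sqrt\tau\le1$. Thus $|X_\tau|_\tau\lesssim\ell$ by E3, and $|X_\tau|_a\lesssim\ell^{6n+4}$ for $a=\lfloor b/2\rfloor$. The free motion from $X_\tau$ over $b$ steps has size $O(\ell^{6n+4})$ at horizon $2b$, and hence novelty $O(\ell^{6n+4})$. Lemma~\ref{lem:return} with $N=0$ gives a plan with zero inputs, states of norm $O(\tau^{n+1})$, and $\|\partial_{\theta_*}z\|+\N_S(z)\lesssim\ell^{6n+4}$. By \eqref{eq:nov}, it satisfies \eqref{eq:plan}. This proves 1).

\emph{Step 2: basic estimates.} Fix a regular epoch. It passed its hand-over, so $\tr(S^{-1}G)\le\ell^{-4}$ and $M^2\le\beta\le M^2\sqrt Q$. We also have
\begin{equation}\label{eq:level}
R^{-2}\tr\Pi_{\tau^2}+\tr(K\Pi_{\tau^2}K^\top)\lesssim\kappa^{-2}.
\end{equation}
For the first epoch, this follows from Lemma~\ref{lem:extra} and $\|A_\theta\|\le L+\ell$. For later epochs it follows from admissibility, since $\ell$ at most doubles between epochs.

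Suppose that $1\le k\le Q$ and $a\lesssim kb$. Let $z_t=\Phi_0x_t$ satisfy $|x_t|_a\le\sigma$ at $O(kb)$ times. Then $z_tz_t^\top\preceq\sigma^2Y_a$. Over these times, Lemma~\ref{lem:extra} and \eqref{eq:level} give
\begin{equation}\label{eq:size}
\sum_tz_tz_t^\top\lesssim\sigma^2k^{2n+2}G,\qquad\N_S(z)\lesssim\sigma k^{n+1}/\ell,\qquad|z_t|_R\lesssim\sigma/\kappa .
\end{equation}

\emph{Step 3: the epoch reaches its hand-over.} Put $\Xi_t:=X_t-D_t^x$. Then $\zeta_t=\Phi_0\Xi_t$, $\Xi_\tau=0$, and
\begin{equation}\label{eq:Xi}
\Xi_{t+1}=F\Xi_t+W_t+(\theta_*-\theta)\zeta_t-(\partial_{\theta_*}D)_t .
\end{equation}
Regard the probing phase as block $i+1$. Its length is at most $b$. Let $\nu_h$ be the value of $\N_S(\zeta)$ on block $h$. On that block, the model error term in \eqref{eq:Xi} has norm at most $\nu_h$. By \eqref{eq:nov} and \eqref{eq:plan}, the last term has norm at most $\beta$ on block $0$. It vanishes on blocks $1,\dots,i$, and has norm at most $\ell^2$ on block $i+1$.

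On blocks $0$ and $1$, E3 gives $|\Xi_t|_{2b}\le\ell+\beta+\nu_0+\nu_1$. By \eqref{eq:size}, $\nu_0+\nu_1\lesssim(\ell+\beta+\nu_0+\nu_1)/\ell$. Hence
\begin{equation}\label{eq:y}
\nu_0+\nu_1\le\beta,\qquad|y|_b\lesssim\beta,\quad\text{where }y:=\Xi_{\tau+b}.
\end{equation}

For $1\le h\le i$, split $\zeta$ on blocks $h$ and $h+1$ into the free motion from the start of block $h$ and the forced response. By \eqref{eq:size}, the forced response has novelty $O((\ell^2+\nu_h+\nu_{h+1})/\ell)$. By Lemma~\ref{lem:extra}, the novelty of the free motion on block $h+1$ is at most a constant times its novelty on block $h$. Thus $\nu_{h+1}\lesssim\nu_h+\ell$. Since $\nu_h<M$ for $1\le h<i$, we obtain
\begin{equation}\label{eq:nubar}
\bar\nu:=\ell+\ell^2+\sum_{h=1}^{i+1}\nu_h\lesssim\begin{cases}\beta,&i=1,\\QM,&i\ge2.\end{cases}
\end{equation}
In both cases $\bar\nu\lesssim\beta$. Throughout the epoch, therefore,
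\begin{equation}\label{eq:amp}
|\Xi_t|_{(i+2)b}\lesssim\beta,\qquad|\zeta_t|_R\lesssim\beta/\kappa .
\end{equation}
These estimates are causal. They remain valid with the sums truncated at a first violation of $|\zeta_t|_R\le1/2$, so no violation occurs. An admissible design can always be chosen, by E1 and Lemma~\ref{lem:bench}. By E4, the epoch reaches its hand-over.

We have $\tau+ib\le\tau'\le\tau+(i+2)b$, $\tau\asymp b\ell^{6(j+1)}\le Qb$, and $j'\le7d+1$. The definition of $b'$ gives, whether the epoch is short or not,
\begin{equation}\label{eq:ratio}
\ell^6\lesssim ib/b'\lesssim\ell^{48d}.
\end{equation}

\emph{Step 4: a plan exists.} Put $N:=\tau'-\tau-b\asymp ib$, $\lambda:=1+N/b'\asymp ib/b'$, and $a:=\min(b,\lfloor b'/2\rfloor)$. By \eqref{eq:Xi}, $X_{\tau'}=F^Ny+\tilde y$ with $|\tilde y|_N\le\bar\nu$. Lemma~\ref{lem:extra} and \eqref{eq:y} give
\[
|y|_a\lesssim\lambda^{n+1/2}\beta,\qquad a/b'\lesssim\lambda/i,\qquad|\tilde y|_a\lesssim(i\lambda)^{n+1}\bar\nu .
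\]
On blocks $1,\dots,i$, the free motion $\Phi_ty$ is the difference between the observed signal $\zeta$ and a forced response of size at most $\bar\nu$. Its novelty there is $O(i^{n+1}\bar\nu)$ by \eqref{eq:size}. Lemma~\ref{lem:extra} extends this bound to $t<N+b'$. By \eqref{eq:size}, the same bound holds for $(\Phi_t\tilde y)_{t<b'}$.

Apply Lemma~\ref{lem:return} to $(y,N)$ and to $(\tilde y,0)$, and add the two plans. The sum $z^\circ$ starts from $X_{\tau'}$ and satisfies
\begin{equation}\label{eq:cost}
\|\partial_\theta z^\circ\|+\N_S(z^\circ)\lesssim\lambda^{2n+1}\Big(\frac\beta{\sqrt i}+i^{n+1}\bar\nu\Big)\lesssim\frac{P\beta}{\ell\sqrt i}.
\end{equation}
The last step uses \eqref{eq:nubar}, \eqref{eq:ratio} and $Q^{n+3}\le M$. In a short epoch, $P\beta\le\beta'$. Otherwise $i=Q$, and $P\beta/\sqrt Q\le M^2\le\beta'$. The states of $z^\circ$ have size $O(M^3)$ at a horizon $O(ib)$, so $|z_t^\circ|_R\lesssim M^3/\kappa=M^{-2}$. Thus $z^\circ$ satisfies \eqref{eq:plan}.

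\emph{Step 5: the new design passes \eqref{eq:safe}.} Put $\bar R:=\max(R,R')$. Probing stopped at $\tau'$. By homogeneity, the hypothesis of Lemma~\ref{lem:loop} therefore holds for $\theta'$, $S'$ and $\bar R$.

Let $z$ be any plan from $0$. Put $g:=\partial_{\theta'}z$ and $z'_t:=\sum_{s<t}\Phi'_{t-1-s}g_s$. Then $z-z'$ is square-summable, starts from $0$, and has zero defect under $\theta'$. Admissibility and Parseval's identity give $\|z'\|_{\bar R}\le\sqrt2\,\kappa^{-1}\sup_{|\omega|=1}|\hat g(\omega)|$. Hence, for $H\ge p$,
\begin{equation}\label{eq:compare}
\N_{S'}(z-z';[0,H))\lesssim(H/p)^np^{-1/2}\Big(\|z\|_R+\kappa^{-1}\sup_{|\omega|=1}|\hat g(\omega)|\Big).
\end{equation}

Take $z$ to be $\zeta$ on $[\tau,\tau')$ followed by $z^\circ$, with the time origin moved to $\tau$. Its length is $H\lesssim Qb$, and $\|z\|_R\lesssim\sqrt H\,M^3/\kappa$. Since $S'\succeq S$, both $\|(\theta_*-\theta')S^{1/2}\|$ and $\|(\theta-\theta')S^{1/2}\|$ are at most $2\ell$. By Step 3 and \eqref{eq:cost}, $g$ equals the disturbance on $[\tau,\tau')$ plus a sequence of norm $O(M^3)$. Thus $\sup|\hat g|\lesssim\sqrt H\,M^3$ by E2. The right side of \eqref{eq:compare} is $O((Q\ell^4)^{n+1}M^3/\kappa)$, which is less than one.

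Let $I$ be the union of blocks $1,\dots,i$. There $z=Z$, and these data are included in $S'$, so $\N_{S'}(z;I)\le\ell\sqrt d$. It follows that $\N_{S'}(z';I)\lesssim\ell$. It also follows that $g=W+r$ on $I$, with $\|r\|\le\ell\sqrt d$. Lemma~\ref{lem:excite}, applied to $z'$ and the new design, gives $\tr(S'^{-1}ibY'_{b'})\lesssim1$. By \eqref{eq:ratio}, $\tr(S'^{-1}G')\lesssim\ell^{-6}$. This completes the proof of 2).

\emph{Step 6: the old design dominates the new one.} Form \eqref{eq:Psi} for the old design with $a=b$. For a coordinate vector $e$, let $z_0=0$, let $z_{k+1}=\Psi_ke$ for $k<nb$, and let $z$ vanish afterwards. Its defect under $\theta$ is $\alpha_he$ at the times $hb$, $0\le h\le n$, and zero elsewhere. Replacing $\theta$ by $\theta'$ changes this defect by a sequence of $\ell^1$ norm $O(\ell\tr(S^{-1}G)^{1/2})=O(1/\ell)$. Also $\|z\|_R\lesssim1/\kappa$ by \eqref{eq:level}.

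Apply \eqref{eq:compare} to each $e$, with $H=b+1$, and put $\Delta_s:=(\theta-\theta')\Phi_{s-1}$. For $k<b$ we obtain
\[
\Phi_k=\Phi'_k+\sum_{s=1}^k\Phi'_{k-s}\Delta_s+E_k,\qquad\sum_{1\le s<b}\|\Delta_s\|\le\frac12,\qquad b\sum_{k<b}E_kE_k^\top\lesssim\frac{\ell^{8n+4}}{\kappa^2}S' .
\]
Multiply on the left by any $v^\top$, take $\ell^2$ norms over $k<b$, and absorb the convolution term. This gives $bY'_b\lesssim G+\ell^{8n+4}\kappa^{-2}S'$. Since $b'\lesssim Qb$, Lemma~\ref{lem:extra} yields, for $\Lambda\le M^7$,
\begin{equation}\label{eq:dom}
S'+\Lambda G'\lesssim Q^{2d}(S'+\Lambda G).
\end{equation}

\emph{Step 7: short epochs reduce the potential.} Suppose that the epoch is short, and let $\Gamma$ be the sum of $Z_tZ_t^\top$ over block $i$. Then $S'\succeq S+\Gamma$, and
\[
\det(S+\Gamma)/\det S\ge\tr(S^{-1}\Gamma)\ge M^2/\ell^2 .
\]
By \eqref{eq:size} and \eqref{eq:amp}, $\Gamma\preceq M^6G\preceq\Lambda G$. The ratio $\det(S+\Lambda G)/\det S$ is nonincreasing in $S$. Using \eqref{eq:dom}, we get
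\[
\frac{\det(S'+\Lambda G')}{\det S'}\lesssim Q^{2d^2}\,\frac{\det(S+\Gamma+\Lambda G)}{\det(S+\Gamma)}\lesssim\frac{Q^{2d^2}\ell^2}{M^2}\,\frac{\det(S+\Lambda G)}{\det S}.
\]
Since $M=Q^{5d^2}$, this proves 3).

\emph{Step 8: there are no late aborts.} Consider an abort at a time $t\ge t_0^2$. By 1), it occurs within an epoch or at its closing hand-over. Each epoch multiplies the clock by at most $Q$, which is polylogarithmic. For large $t_0$, this epoch and its last $7d$ predecessors, as far as they exist, are therefore regular.

By 2), the only possible cause of the abort is $j'=7d+1$. This means that $7d+1$ consecutive regular epochs were short. Let $M_1$ be the value of $M$ in the first of them, and put $\Lambda:=M_1^7$. In all of them $M_1\le M\lesssim M_1$, so 3) applies. The quantity $\det(I+\Lambda S^{-1}G)$ is initially at most $(1+\Lambda\ell^{-4})^d\le M_1^{7d}$. It is then divided by at least $M_1$ on $7d+1$ occasions. This is impossible, since it is always at least one. Hence 4) holds.
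\end{proof}

\end{document}
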